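# The Limits of Double Robustness in Distributionally Robust Policy Evaluation and Learning for Continuous Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

In an observational study with a continuous treatment, both the generalized propensity score and the outcome distribution must be learned. General-purpose learners typically guarantee only their root-mean-square errors, $\delta_f$ and $\delta_p$. For a binary treatment, the unavoidable cost of these errors is the product $\delta_f\delta_p$. We show that this product rule fails for continuous treatments, and we determine what replaces it. Suppose that outcomes are $\beta$-smooth in the dose, and put $\theta=2\beta/(2\beta+1)$. Under Kullback–Leibler ambiguity of radius $\eta$, with no smoothness of the propensity score, the minimax relative error of policy evaluation has order
$$(e^{\eta}/N)^{\theta/2}+\min\{\Delta^{\theta},\ \Delta^{\theta^2}\delta_f^{\theta}\},\qquad \Delta=\min\{1,e^{\eta/2}\delta_p\},$$
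whenever $N\ge e^\eta$ and $\delta_p\ge N^{-1/2}$. We also obtain the rate for every smoothness level of the propensity score, and the corresponding minimax regret of policy learning. The bounds match up to constants that are free of $N$, $\eta$, $\delta_f$ and $\delta_p$. One procedure attains them without knowing the two errors, but no procedure can also adapt to the smoothness of the outcome.

## 1 Introduction

Drug doses, prices and credit limits are often set by policies learned from historical records and then applied to a different population. Distributionally robust optimization (DRO) protects against this shift by scoring a policy at its worst value over a Kullback–Leibler (KL) ball. Leung, Huang, Li and Wu (2025) developed this approach for continuous treatments, using kernel inverse probability weighting with a known generalized propensity score. They asked how to proceed when the score is unknown, and whether double robustness improves the rate of policy learning.

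For the average effect of a binary treatment, the role of double robustness is understood. If all that is known about two fitted models is their root-mean-square errors, the doubly robust estimator pays the product of these errors, and no estimator pays less (Jin and Syrgkanis, 2024).

Product bounds have also been proved for continuous treatments. They suggest that errors of order $N^{-1/5}$ suffice for the usual rate $N^{-2/5}$. However, they require the fits to be accurate *at the doses that the policy assigns*. Those doses have probability zero in the data, so a small prediction loss does not provide the same accuracy there. This paper determines exactly what a small prediction loss does provide.

There are three contributions.

1. **Evaluation.** We find the minimax error of robust policy evaluation jointly in the sample size, the ambiguity radius and the two nuisance errors (Theorem 1). At radius zero, this gives the structure-agnostic minimax rate for the classical dose-response curve at a point (Corollary 5).
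2. **Adaptation.** A stopping rule for the bandwidth adapts to both nuisance errors at no cost in rate. Insuring against lower outcome smoothness has a polynomial cost, which we determine (Theorem 2). In particular, with rough propensity scores, an estimator that is always consistent under a correct score gains nothing in the worst case from an almost correct one (Corollary 3).
3. **Learning.** The same nuisance term governs regret. It is unavoidable with two policies and does not grow with the policy class (Theorem 4).

### 1.1 Literature Review

Kallus and Zhou (2018) introduced kernel policy learning for continuous treatments, and Ai, Fang and Xie (2024) sharpened its regret. Doubly robust estimators were developed by Kennedy et al. (2017), Kallus and Uehara (2020) and Colangelo and Lee (2026). For discrete treatments, KL-robust policies were studied by Si et al. (2023) and Kallus et al. (2022).

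The closest work is Xu et al. (2026), who give a doubly robust version of the method of Leung et al. for pricing. They obtain regret $\tilde O(N^{-\beta/(2\beta+1)})$ for $\beta=1,2$, and an evaluation theory under a product condition on sup-norm errors. These are sufficient conditions, and they do not identify the necessary cost of nuisance estimation. Bonvini and Kennedy (2022) and Zhang, Liu and Zheng (2026) use smoothness in the covariates to make higher-order corrections. We assume no such smoothness.

Our formulation is the structure-agnostic model of Balakrishnan, Kennedy and Wasserman (2023). It has been applied to binary treatments (Jin and Syrgkanis, 2024; Bonvini et al., 2024) and to partially linear models (Jin, Mackey and Syrgkanis, 2025). Those targets are pathwise differentiable, whereas the value of a deterministic dosing policy is not.

Several tools are borrowed. Perturbing two nuisances with common random signs follows Robins et al. (2009). The exponent $2\beta/(2\beta+1)$ is the classical modulus of point evaluation (Donoho and Low, 1992). Our bandwidth rule runs the method of Lepski (1990) in reverse. Liu and Gao (2019) used that idea for contaminated density estimation, where they also found that joint adaptation to contamination and smoothness is impossible.

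## 2 Background

### 2.1 Notations and Assumptions

We observe $N$ independent copies of $(X,A,Y)$, with covariates $X\in\mathcal X\subset\mathbb R^d$, dose $A\in[0,1]$ and outcome $Y\in[0,1]$. Write $f(a|x)$ for the generalized propensity score and $p(y|a,x)$ for the outcome density. A policy is a measurable map $\pi:\mathcal X\to[1/4,3/4]$. This range avoids boundary kernels.

For $s>0$, let $k$ be the largest integer strictly below $s$. For a function $g$ on $[0,1]$, let $\|g\|_{C^s}$ be the maximum of $\|g\|_\infty,\dots,\|g^{(k)}\|_\infty$ and the $(s-k)$-Hölder constant of $g^{(k)}$. Put $\|g\|_{C^0}=\|g\|_\infty$, with no continuity required. These norms increase with $s$. Fix $L\ge2$ and define
$$\mathcal C_s=\{g:\ g\ge 1/L,\ \|g\|_{C^s}\le L\},\qquad \theta_s=\frac{2s}{2s+1}.$$

**Assumption 1 (Consistency and unconfoundedness).** $Y=Y(A)$, and the potential outcome $Y(a)$ is independent of $A$ given $X$, with conditional density $p(\cdot|a,X)$.

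**Assumption 2 (Positivity and dose smoothness).** For given $\beta>0$ and $\rho\ge0$, we have $p(y|\cdot,x)\in\mathcal C_\beta$ and $f(\cdot|x)\in\mathcal C_\rho$ for all $x,y$.

**Assumption 3 (Black-box accuracy).** We are given bounded measurable functions $\hat p,\hat f$ such that
$$\mathbb E\iint(\hat p-p)^2(y|a,X)\,dy\,da\le\delta_p^2,\qquad \mathbb E\int(\hat f-f)^2(a|X)\,da\le\delta_f^2,$$
where $\delta_p>0$ and $0<\delta_f\le1$.

The case $\rho=0$ allows any propensity score bounded above and below. The smoothness used by Leung et al. corresponds to $\beta=\rho=3$. A lower bound on the outcome density also appears in Si et al. (2023).

The fits are treated as fixed, as they are after conditioning on a separate training sample. For fitted densities bounded above and below, the two integrals in Assumption 3 are equivalent to excess log-losses.

Let $\mathcal P$ be the set of laws satisfying these assumptions. Our upper bounds hold for all fits and all covariate laws. For lower bounds, call the fits *regular* if they are conditional densities that satisfy Assumption 2 with $L/2$ in place of $L$. An example is $\hat p\equiv\hat f\equiv1$. All lower bounds hold even when the covariate law is fixed and known, provided that it is atomless.

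Constants $c,C>0$ depend only on $\beta,\rho,L$, and on the parameters $b,\kappa$ where these appear.

### 2.2 Problem Setup

Under the data-generating law $\mathbb P_0$, the outcome of policy $\pi$ has distribution function
$$F^\pi(y)=\mathbb E\int_0^yp(z|\pi(X),X)\,dz.$$
This belongs to the set $\mathcal D$ of distribution functions on $[0,1]$ with densities in $[1/L,L]$. For $\eta\ge0$, KL duality (Hu and Hong, 2013) gives
$$Q_{\rm DRO}(\pi):=\inf_{{\rm KL}(\mathbb P\|\mathbb P_0)\le\eta}\mathbb E_{\mathbb P}[Y(\pi(X))]=Q(F^\pi),$$
where
$$Q(F)=\sup_{\alpha>0}\phi_F(\alpha),\qquad \phi_F(\alpha)=-\alpha\log W_F(\alpha)-\alpha\eta,\qquad W_F(\alpha)=\int e^{-y/\alpha}dF(y).$$
At $\eta=0$, this is the mean of $F$.

The rates will be expressed through
$$\tau=e^{-\eta},\qquad \sigma=(N\tau)^{-1/2},\qquad \Delta=\min\{1,\delta_p/\sqrt\tau\},\qquad u=\Delta^{\theta_\beta},$$
and, for $0\le b\le\beta$,
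$$r_b=\min\big\{u\,\delta_f^{\theta_\rho},\ (u\,\delta_f)^{\theta_b}\big\}.\tag{1}$$
We assume $N\tau\ge1$ throughout. Lemma 1 shows that every robust value has order $\tau$, so an error divided by $\tau$ is a relative error.

## 3 Distributionally Robust Policy Evaluation

### 3.1 The Estimation of $Q_{\rm DRO}(\pi)$

A black-box fit may be arbitrarily wrong along the graph of $\pi$, so we first regularize it in the dose. Let $\tilde p(y|\cdot,x)$ and $\tilde f(\cdot|x)$ be the $L_2[0,1]$ projections of the fits onto $\mathcal C_\beta$ and $\mathcal C_\rho$. These sets are closed and convex and contain the true functions. Hence the projections also satisfy Assumption 3. They need not integrate to one. Put $\tilde F(y|a,x)=\int_0^y\tilde p(z|a,x)\,dz$.

Fix a Lipschitz kernel $K$ supported on $[-1,1]$, with $\int K=1$ and $\int t^jK(t)\,dt=0$ for integers $1\le j<\beta$. Write $K_h(t)=K(t/h)/h$. For $h\le1/4$, the kernel doubly robust estimator of $F^\pi$ is
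$$\hat F_h^\pi(y)=\frac1N\sum_{i=1}^N\left[\tilde F(y|\pi(X_i),X_i)+\frac{K_h(A_i-\pi(X_i))}{\tilde f(A_i|X_i)}\Big\{\mathbf 1(Y_i\le y)-\tilde F(y|A_i,X_i)\Big\}\right].\tag{2}$$

We compare such estimates in a norm that weights the lower tail:
$$\|G\|_\tau=\tau^{-2}\int_0^1|G(y)|\,e^{-y/(2L\tau)}\,dy.$$
A smaller bandwidth amplifies nuisance errors as well as sampling noise. Algorithm 1 therefore halves the bandwidth only while the resulting change is small enough to be smoothing bias.

> **Algorithm 1: Robust policy evaluation.**
>
> **Input:** the sample, the fits, $\pi$, and an index $b\in(0,\beta]$, by default $b=\beta$.
>
> 1. Set $h_j=2^{-j}$, $J=2+\lceil\log_2N\rceil$, $\Lambda=8L^3\|K\|_1$ and $j=2$.
> 2. While $j<J$ and $\|\hat F^\pi_{h_{j+1}}-\hat F^\pi_{h_j}\|_\tau\le3\Lambda h_j^b$, increase $j$ by one.
> 3. Let $\check F^\pi$ be a point of $\mathcal D$ nearest to $\hat F^\pi_{h_j}$ in $\|\cdot\|_\tau$.
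> 4. **Return** $\hat Q_{\rm DRO}(\pi)=Q(\check F^\pi)$.

Since $\mathcal D$ is compact, the nearest point exists and can be chosen measurably. The algorithm uses neither $\delta_f$ nor $\delta_p$.

### 3.2 The Statistical Property of $\hat Q_{\rm DRO}(\pi)$

Fix any policy $\pi$, and write ${\rm Err}_P(\hat Q)=\mathbb E_P|\hat Q-Q_{\rm DRO}(\pi)|$.

**Theorem 1 (Minimax evaluation).** *Algorithm 1 with $b=\beta$ satisfies*
$$\sup_{P\in\mathcal P}{\rm Err}_P(\hat Q_{\rm DRO}(\pi))\le C\tau\big(\sigma^{\theta_\beta}+r_\beta\big).$$
*For every regular pair of fits and every $\delta_p\ge N^{-1/2}$,*
$$\inf_{\hat Q}\sup_{P\in\mathcal P}{\rm Err}_P(\hat Q)\ge c\tau\big(\sigma^{\theta_\beta}+r_\beta\big).$$
*The lower bound $c\tau r_\beta$ holds without the restriction on $\delta_p$.*

The nested exponent in (1) has a simple explanation. A smooth outcome error of root-mean-square size $\Delta$ can reach height $u$ near the policy. Its correlation with the propensity error then creates a spurious dose effect of root-mean-square size $u\delta_f$. A real, smooth dose effect of that size can reach height $(u\delta_f)^{\theta_\beta}$. The lower bound shows that the data cannot tell the two apart.

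An analyst may want protection in case the outcome is less smooth than assumed. Let $\mathcal E_b$ be the set of laws satisfying Assumption 1 for which $f=\hat f$ exactly and $p(y|\cdot,x)\in\mathcal C_b$ for all $x,y$.

**Theorem 2 (The price of adaptation).** *Let the fits be regular and let $0\le b\le\beta$.*

*(i) There is a law $P_*\in\mathcal E_b$, not depending on $N$, such that every estimator satisfies*
$${\rm Err}_{P_*}(\hat Q)+\sup_{P\in\mathcal P}{\rm Err}_P(\hat Q)\ge c\tau r_b.$$
*Its outcome density satisfies $\sup_{x,y}\|p_*(y|\cdot,x)\|_{C^\beta}<\infty$.*

*(ii) If $b>0$, Algorithm 1 with index $b$ has error at most $C\tau\sigma^{\theta_b}$ on $\mathcal E_b$, and at most $C\tau(\sigma^{\theta_b}+r_b)$ on $\mathcal P$.*

For example, fix $\eta$ and $0<b<\beta$. Take $\rho=0$ and $\delta_f=\delta_p=N^{-\gamma}$ with $\gamma>0$ small. Then $r_b$ exceeds both $\sigma^{\theta_b}$ and $r_\beta$ by a power of $N$. Any estimator that attains the usual rate on $\mathcal E_b$ is therefore polynomially suboptimal on $\mathcal P$. This applies to every data-driven choice of bandwidth.

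**Corollary 3 (Two forms of double robustness conflict).** *Let $\rho=0$, and fix regular fits, $\eta$, $\delta_p$ and $\delta_f$. Suppose that $\hat Q_N$ is consistent at every law in $\mathcal E_0$ with $\sup_{x,y}\|p(y|\cdot,x)\|_{C^\beta}<\infty$. Then*
$$\liminf_{N\to\infty}\ \sup_{P\in\mathcal P}{\rm Err}_P(\hat Q_N)\ge c\tau u,$$
*however small $\delta_f>0$ is.*

By inequality (3) in the Appendix, limiting error $C\tau u$ is already achieved using only the first term of (2), which ignores the propensity score. For binary treatments, in contrast, one estimator is both consistent under a correct score and optimal under an approximate one.

## 4 Distributionally Robust Policy Learning

### 4.1 The Estimation of $\pi^*_{\rm DRO}$

**Definition 1.** The robust regret of a policy $\pi$ in a class $\Pi$ is
$$R_{\rm DRO}(\pi)=\sup_{\pi'\in\Pi}Q_{\rm DRO}(\pi')-Q_{\rm DRO}(\pi).$$

**Definition 2.** The class $\Pi$ has *dimension at most $v$*, where $v\ge1$, if it has a countable pointwise dense subset $\Pi_0$ and its covering numbers satisfy
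$$\mathfrak N(t,\Pi,L_2(\nu))\le(3/t)^v$$
for all $0<t\le1$ and all finitely supported probability measures $\nu$.

Linear classes with $v$ coefficients satisfy this covering bound. So do classes of finite pseudo-dimension, with $v$ a constant multiple of that dimension.

> **Algorithm 2: Robust policy learning.**
>
> 1. For $\pi\in\Pi_0$, define $\hat Q_{\rm DRO}(\pi)$ by Algorithm 1 with $b=\beta$.
> 2. **Return** a policy $\hat\pi_{\rm DRO}\in\Pi_0$ that maximizes it to within $\tau/N$.

### 4.2 The Statistical Property of $\hat\pi_{\rm DRO}$

Put $m=N\tau/v$ and $\sigma_\Pi=\sqrt{(\log m)/m}$, and suppose that $m\ge3$.

**Theorem 4 (Minimax regret).**

*(i) If $\Pi$ has dimension at most $v$, then*
$$\sup_{P\in\mathcal P}\mathbb E_PR_{\rm DRO}(\hat\pi_{\rm DRO})\le C\tau\big(\sigma_\Pi^{\theta_\beta}+r_\beta\big).$$

*For the converses, let the fits be regular, with $\hat p$ not depending on the dose. Let $\hat\pi$ be any learner with values in $\Pi$.*

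*(ii) If $\Pi$ contains $\pi_0,\pi_1$ with $P(|\pi_0(X)-\pi_1(X)|\ge\kappa)\ge\kappa$ for some $\kappa\in(0,1/4]$, then*
$$\sup_{P\in\mathcal P}\mathbb E_PR_{\rm DRO}(\hat\pi)\ge c\tau r_\beta.$$

*(iii) Split $\mathcal X$ into $v$ groups of equal probability, and let $\Pi$ consist of all policies that are linear in the group indicators. This class has dimension at most $v$. If $\Delta\ge\sigma_\Pi$, then*
$$\sup_{P\in\mathcal P}\mathbb E_PR_{\rm DRO}(\hat\pi)\ge c\tau\big(\sigma_\Pi^{\theta_\beta}+r_\beta\big).$$

Thus part (i) is sharp, including its logarithm. Some restriction on $\hat p$ is needed in the converses, because an accurate fit may already identify a clear winner.

The nuisance term is unchanged for infinite-dimensional classes. One can apply part (i) to a finite sup-norm $t$-net, with $v$ equal to one plus the logarithm of its size. By Lemma 1, this adds at most $C\tau t^{\min(\beta,1)}$ to the regret.

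## 5 Consequences

**Continuous versus discrete.** Fix $\eta$, let $\beta=2$, and take $\delta_f=\delta_p=N^{-\gamma}$ with $\gamma\le1/2$. The table shows when the rate for a known propensity score is retained.

| Setting | Nuisance term | Requirement |
|---|---|---|
| Binary average effect (earlier work) | $N^{-2\gamma}$ | $\gamma\ge1/4$, necessary and sufficient |
| Continuous, sup-norm errors (earlier work) | $N^{-2\gamma}$ | $\gamma\ge1/5$, sufficient |
| Continuous, mean-square errors, $\rho=2$ | $N^{-8\gamma/5}$ | $\gamma\ge1/4$, necessary and sufficient |
| Continuous, mean-square errors, $\rho=0$ | $N^{-36\gamma/25}$ | $\gamma\ge5/18$, necessary and sufficient |

For general $\beta$, the threshold is $1/4$ when $\rho=\beta$. It is $(2\beta+1)/(8\beta+2)$, which always exceeds $1/4$, when $\rho=0$.

**Robust versus nonrobust.** On the relative scale, robustness replaces $N$ by $Ne^{-\eta}$ and $\delta_p$ by $e^{\eta/2}\delta_p$. It leaves $\delta_f$ unchanged. Having no outcome model corresponds to $\Delta=1$.

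This answers the question of Leung et al. about double robustness. In the range of Theorem 4(iii), an outcome model cannot improve the sampling term. It improves the order of the nuisance term exactly when $\delta_p^2=o(e^{-\eta})$.

Without distribution shift, no outcome density is needed.

**Corollary 5 (Ordinary values and dose-response curves).** *Let $Y\in[0,1]$ have any conditional law whose mean satisfies $\|\mu(\cdot,x)\|_{C^\beta}\le L$. Keep the conditions on $f$ and $\hat f$, and let a bounded fit $\hat\mu$ have root-mean-square error at most $\delta_\mu\in[N^{-1/2},1]$. Then $\mathbb E\mu(\pi(X),X)$ can be estimated with expected error of order*
$$N^{-\beta/(2\beta+1)}+\min\big\{\delta_\mu^{\theta_\beta}\delta_f^{\theta_\rho},\ \delta_\mu^{\theta_\beta^2}\delta_f^{\theta_\beta}\big\}.$$
*This order cannot be improved when $\hat\mu\equiv1/2$ and $\hat f\equiv1$.*

A constant policy gives the dose-response curve at a point.

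## 6 Conclusion, Limitation and Future Work

**Conclusion.** We determined the minimax cost of black-box nuisance estimation in robust policy evaluation and learning with a continuous treatment. The cost exceeds the product of the two errors, can weight them unequally, and depends on the radius only through the outcome error when measured on the relative scale.

**Future Work and Limitations.** The dependence on $\eta$ uses a positive outcome density at the lower endpoint, and other tails may give other scalings. The constants are not optimized, and we report no experiments. Algorithm 2 assumes access to a global optimizer. Faster rates may be possible with additional structure in the covariates or with curvature of the policy value.

## Appendix A: Proofs

### A.1 Auxiliary Results

We repeatedly use the elementary bounds $\|y\|_\tau\le4L^2$ and $\|y+\tau\|_\tau\le4L^2+2L$.

#### Auxiliary Result 1: Sensitivity of the robust value

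**Lemma 1.** *For all $\eta\ge0$ and $F,F'\in\mathcal D$:*

*(i) $\tau/(eL)\le Q(F)\le2L\tau$.*

*(ii) $|Q(F)-Q(F')|\le C\tau\|F-F'\|_\tau$.*

*(iii) If $F'\le F$ pointwise, then $Q(F')-Q(F)\ge c\tau^{-1}\int_0^\tau(F-F')\,dy$.*

*Proof.* We first locate the dual optimizer. The density bounds give
$$\min(\alpha,1)/(2L)\le W_F(\alpha)\le L\alpha.$$
Differentiation gives
$$\phi_F'(\alpha)=\log\frac{\tau}{W_F(\alpha)}-\frac{\int(y/\alpha)e^{-y/\alpha}dF(y)}{W_F(\alpha)}.$$
The last ratio is nonnegative, and is at most $2L^2$ when $\alpha\le1$. Hence $\phi_F'>0$ for $\alpha<c_0\tau$, where $c_0=e^{-2L^2}/L$. If $2L\tau<1$, then also $\phi_F'<0$ for $\alpha>2L\tau$. For every $F\in\mathcal D$, the supremum may therefore be restricted to
$$I=\begin{cases}[c_0\tau,\,2L\tau],&2L\tau<1,\\ [c_0\tau,\,\infty),&2L\tau\ge1.\end{cases}$$

(i) Taking $\alpha=\tau/(eL)$ gives the lower bound. If $2L\tau<1$, then $\phi_F=\alpha\log(\tau/W_F)\le\alpha\tau/W_F\le2L\tau$ on $I$. Otherwise $Q(F)\le1\le2L\tau$.

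(ii) Integration by parts gives $\alpha(W_F-W_{F'})=\int_0^1e^{-y/\alpha}(F-F')\,dy$. Consequently,
$$|\phi_F(\alpha)-\phi_{F'}(\alpha)|\le\frac{2L}{\min(\alpha,1)}\int_0^1e^{-y/\alpha}|F-F'|\,dy.$$
On $I$ we have $\min(\alpha,1)\ge c_0\tau$ and, in both cases, $e^{-y/\alpha}\le e\cdot e^{-y/(2L\tau)}$. Taking suprema proves (ii).

(iii) On $I$ we have $W_F\le2L^2\tau$. The inequality $\log t\ge1-1/t$ yields
$$\phi_{F'}(\alpha)-\phi_F(\alpha)\ge\frac{\alpha(W_F-W_{F'})}{W_F}\ge\frac{e^{-1/c_0}}{2L^2\tau}\int_0^\tau(F-F')\,dy.$$
Taking suprema proves (iii). ∎

#### Auxiliary Result 2: From mean-square to pointwise error

**Lemma 2.** *If $s\ge0$ and $\|g\|_{C^s}\le2L$, then $\|g\|_\infty\le C_{s,L}\|g\|_2^{\theta_s}$.*

*Proof.* This is classical. The cases $s=0$ and $g=0$ are immediate. Otherwise, take a bounded kernel $K^+$ on $[0,1]$ with integral one and vanishing moments of orders $1\le j<s$. For $a,h\le1/2$, Taylor's theorem and the Cauchy–Schwarz inequality give
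$$|g(a)|\le\Big|\int K^+(t)g(a+ht)\,dt\Big|+Ch^s\le C(h^{-1/2}\|g\|_2+h^s).$$
Reflect the kernel when $a>1/2$. Choose $h=\frac12\{\|g\|_2/(2L)\}^{2/(2s+1)}$. ∎

#### Auxiliary Result 3: The error at a fixed bandwidth

Put $D(y,a,x)=\int_0^y(p-\tilde p)(z|a,x)\,dz$. Taking expectations in (2) gives $\hat F_h^\pi-F^\pi=S_h^\pi+T_h^\pi+Z_h^\pi$, where
$$\begin{aligned}
S_h^\pi(y)&=\mathbb E\Big[\int K_h(a-\pi(X))D(y,a,X)\,da-D(y,\pi(X),X)\Big],\\
T_h^\pi(y)&=\mathbb E\int K_h(a-\pi(X))\Big\{\frac{f(a|X)}{\tilde f(a|X)}-1\Big\}D(y,a,X)\,da,\\
Z_h^\pi(y)&=\hat F_h^\pi(y)-\mathbb E\hat F_h^\pi(y).
\end{aligned}$$

**Lemma 3.** *Let $h\le1/4$ and $0<b\le\beta$. Suppose that $f\le L$ and $p(y|\cdot,x)\in\mathcal C_b$ for all $x,y$.*

*(i) $\|S_h^\pi\|_\tau\le\Lambda h^b$.*

*(ii) If the law belongs to $\mathcal P$, then $\|T_h^\pi\|_\tau\le Cu\min\{\delta_f^{\theta_\rho},\delta_fh^{-1/2}\}$.*

*(iii) $\mathbb E\|Z_h^\pi\|_\tau\le C\sigma h^{-1/2}$.*

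*(iv) If $\Pi$ has dimension at most $v$ and $h\ge\sigma_\Pi^2/8$, then $\mathbb E\sup_{\pi\in\Pi_0}\|Z_h^\pi\|_\tau\le C\sigma_\Pi h^{-1/2}$.*

*Proof.* (i) For each $z,x$, the function $(p-\tilde p)(z|\cdot,x)$ has $C^b$ norm at most $2L$. Taylor's theorem and the moment conditions give $|S_h^\pi(y)|\le2L\|K\|_1yh^b$. Now use $\|y\|_\tau\le4L^2$.

(ii) Let $e_p(x)$ and $e_f(x)$ be the $L_2$ errors of $\tilde p$ and $\tilde f$ at covariate value $x$. Lemma 2 and Hölder's inequality give
$$\sup_a|D(y,a,x)|\le C\int_0^y\|(p-\tilde p)(z|\cdot,x)\|_2^{\theta_\beta}dz\le Cy^{1-\theta_\beta/2}e_p(x)^{\theta_\beta}.$$
Also $|D|\le2Ly$. By Jensen's inequality,
$$\Big(\mathbb E\sup_a|D(y,a,X)|^2\Big)^{1/2}\le C\min\{y,\ y^{1-\theta_\beta/2}\delta_p^{\theta_\beta}\}\le C(y+\tau)u.\tag{3}$$
For the last step, replace $y$ by $y+\tau$ in the middle expression, which is increasing in $y$.

Next, $|f/\tilde f-1|\le L|f-\tilde f|$. Applying either Lemma 2 or the Cauchy–Schwarz inequality gives
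$$\int|K_h(a-\pi(x))|\,|f/\tilde f-1|\,da\le C\min\{e_f(x)^{\theta_\rho},\ e_f(x)h^{-1/2}\}.$$
The $L_2(P_X)$ norm of the right side is at most $C\min\{\delta_f^{\theta_\rho},\delta_fh^{-1/2}\}$. Combine this with (3) by the Cauchy–Schwarz inequality in $X$, and integrate over $y$.

(iii) Fix $y>0$, and let $g_\pi$ be $h$ times the summand in (2). Since $P(Y\le y|A,X)\le Ly$ and $\tilde F(y|a,x)\le Ly$, we have $\mathbb Eg_\pi^2\le Chy$. Thus
$$\mathbb E|Z_h^\pi(y)|\le C\sqrt{y/(Nh)}\le C(y+\tau)\sigma h^{-1/2}.$$
Integrate over $y$.

(iv) We use Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014) in the following form. Let a countable class $\mathcal G$ have a bounded envelope $\bar g$. Suppose that its covering numbers at radius $t\|\bar g\|_{L_2(\nu)}$ are at most $(A_0/t)^V$ for all $t\le 1$ and finitely supported $\nu$, where $A_0\ge e$ and $V\ge1$. If $\sup_{\mathcal G}Pg^2\le\varsigma^2\le P\bar g^2$, then
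$$\mathbb E\sup_{\mathcal G}|(P_N-P)g|\le C\Big\{\varsigma\sqrt{\frac{V\ell}{N}}+\frac{\|\bar g\|_\infty V\ell}{N}\Big\},\qquad \ell=\log\frac{A_0\|\bar g\|_{L_2(P)}}{\varsigma}.$$

Take $\bar g=C_1\{\mathbf 1(Y\le y)+\sqrt y\}$ and put $\beta'=\min(\beta,1)$. For a large constant $C_1$,
$$|g_\pi|\le\bar g,\qquad Pg_\pi^2\le hP\bar g^2\le Chy,\qquad |g_\pi-g_{\pi'}|\le h^{-1}\bar g\,|\pi-\pi'|^{\beta'}.$$
Cover $\Pi_0$ under the probability measure proportional to $\bar g^2d\nu$ and apply Jensen's inequality. This verifies the covering condition with $A_0=C/h$ and $V=v/\beta'$. With $\varsigma^2=hP\bar g^2$, we get $\ell\le C\log(1/h)$. Therefore
$$\mathbb E\sup_{\pi\in\Pi_0}|Z_h^\pi(y)|\le C(y+\tau)(\zeta+\zeta^2),\qquad \zeta^2=\frac{\log(1/h)}{mh}.$$
If $h\ge\sigma_\Pi^2/8$, then $\log(1/h)\le C\log m$, and so $\zeta\le C\sigma_\Pi h^{-1/2}\le C$. Integrating over $y$ completes the proof. ∎

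#### Auxiliary Result 4: Confounding that imitates a dose effect

Fix regular fits, an atomless covariate law and a policy $\pi$. Define
$$\chi=\mathbf 1_{[\tau/2,\tau]}-\mathbf 1_{[0,\tau/2)},\qquad G(y)=\int_0^y\chi.$$
Then $G\le0$, $G(1)=0$ and $\int_0^\tau|G|=\tau^2/4$. Let $P[f,\xi]$ be the law with propensity score $f$ and outcome density $\hat p(y|a,x)+\xi(a,x)\chi(y)$. Potential outcomes satisfying Assumption 1 are obtained by applying the conditional quantile functions to one independent uniform variable.

Let $F_0$ be the distribution function of $Y(\pi(X))$ when $\xi=0$, and put $q(t)=Q(F_0+tG)$. Under $P[f,\xi]$, the value of $\pi$ is $q(\mathbb E\xi(\pi(X),X))$. If $\hat p$ does not depend on the dose, the same function $q$ serves for all policies. Lemma 1 gives
$$c\tau(t'-t)\le q(t')-q(t)\le C\tau(t'-t),\qquad -1/L\le t\le t'\le1/L.\tag{4}$$
For $|\xi|,|\xi'|\le1/L$, bounding KL by the $\chi^2$ divergence gives
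$${\rm KL}\big(P[\hat f,\xi]\,\|\,P[\hat f,\xi']\big)\le L^2\tau\,\mathbb E\int(\xi-\xi')^2(a,X)\,da.\tag{5}$$

Now fix $0\le b\le\beta$ and $\kappa\in(0,1/4]$. The outcome and propensity perturbations will have different widths, $H$ and $h$. Set
$$H=\Delta^{2/(2\beta+1)},\qquad h=\max\big\{\delta_f^{2/(2\rho+1)},\ (u\delta_f)^{2/(2b+1)}\big\},\qquad w=\delta_fh^{-1/2}.$$
Direct substitution shows that $H,h\le1$ and
$$u=H^\beta,\qquad u^2H=\Delta^2,\qquad w\le h^\rho,\qquad uw=r_b\le\min(h,H)^b.\tag{6}$$

Fix a $C^\infty$ function $\varphi$ supported in $(-1,1)$, with $0\le\varphi\le1$ and $\varphi(0)=1$. Writing $t=a-\pi(x)$, define
$$B(a,x)=\varphi\Big(\frac{t}{\kappa H}\Big),\qquad \psi(a,x)=\varphi\Big(\frac{3t}{\kappa h}\Big)-\omega(x)\,\varphi\Big(\frac{3t}{\kappa h}-2\Big),\qquad \Gamma=B\psi.$$
Here $\omega(x)\in[L^{-2},L^2]$ is chosen so that $\int\hat f\psi\,da=0$. We have $\Gamma\le1$ everywhere, $B=\Gamma=1$ at $t=0$, and $\Gamma=0$ for $|t|\ge\kappa$.

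Partition $\mathcal X$ into $M$ cells of equal probability. Let $\lambda(x)$ be constant on each cell, with independent uniform signs across cells. For a small constant $c_1$, put $\varepsilon=c_1^2r_b$ and
$$P_*=P[\hat f,\ z\varepsilon\Gamma],\qquad P_\lambda=P\big[\hat f(1+c_1w\lambda\psi),\ \ c_1u\lambda B+(z-1)\varepsilon\Gamma\big].$$
We allow either $z=1$ with any $b$, or $z=1/2$ with $b=\beta$.

**Lemma 4.** *For $c_1$ small enough, every $P_\lambda$ belongs to $\mathcal P$, and $P_*\in\mathcal E_b$. If $b=\beta$, then also $P_*\in\mathcal P$. Moreover,*
$${\rm TV}\big(\mathbb E_\lambda P_\lambda^{\otimes N},\ P_*^{\otimes N}\big)\le N^2/M.$$

*Proof.* The $j$th dose derivatives of $B$, $\psi$ and $\Gamma$ are bounded by constant multiples of $H^{-j}$, $h^{-j}$ and $\min(h,H)^{-j}$. By (6) and the product rule,
$$\|c_1uB\|_{C^\beta}\le Cc_1,\qquad \|c_1w\hat f\psi\|_{C^\rho}\le Cc_1,\qquad \|\varepsilon\Gamma\|_{C^b}\le Cc_1^2.$$
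Choose $c_1$ so that each bound is at most $1/(2L)$. Regularity of the fits then gives the required smoothness and positivity. The densities integrate to one by the choices of $\omega$ and $\chi$.

Since $|\varepsilon\Gamma|\le Cc_1uB$, each squared outcome error is at most $Cc_1^2\tau u^2H\le Cc_1^2\delta_p^2$. Each squared propensity error is at most $Cc_1^2w^2h=Cc_1^2\delta_f^2$. Assumption 3 follows for small $c_1$.

At a fixed $x$, averaging the conditional density of $(A,Y)$ over the sign gives
$$\mathbb E_\lambda\Big[\hat f(1+c_1w\lambda\psi)\big\{\hat p+(c_1u\lambda B+(z-1)\varepsilon\Gamma)\chi\big\}\Big]=\hat f\,(\hat p+z\varepsilon\Gamma\chi),$$
because $c_1^2uwB\psi=\varepsilon\Gamma$. This is the conditional density under $P_*$. The two sample laws therefore have the same covariate marginal, and the same conditional law whenever the $X_i$ lie in distinct cells. Two observations share a cell with probability at most $N^2/M$. ∎

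### A.2 Proofs of Results in the Main Paper

#### Upper bounds in Theorems 1, 2 and 4

Let $\hat\jmath$ be the index selected by Algorithm 1. For $2\le l\le J$, put
$$E_l^\pi=\max_{2\le j\le l}\|T_{h_j}^\pi+Z_{h_j}^\pi\|_\tau.$$
We claim that, for every sample and every $l$,
$$\|\hat F^\pi_{h_{\hat\jmath}}-F^\pi\|_\tau\le C(h_l^b+E_l^\pi).\tag{7}$$

If $\hat\jmath\ge l$, all steps from $l$ to $\hat\jmath$ were accepted. By Lemma 3(i), the error is then at most $\Lambda h_l^b+E_l^\pi+3\Lambda\sum_{j\ge l}h_j^b$, which gives (7).

If $\hat\jmath<l$, the next step was rejected, so
$$3\Lambda h_{\hat\jmath}^b<\|\hat F^\pi_{h_{\hat\jmath+1}}-\hat F^\pi_{h_{\hat\jmath}}\|_\tau\le2\Lambda h_{\hat\jmath}^b+2E_l^\pi.$$
Hence $\Lambda h_{\hat\jmath}^b<2E_l^\pi$, and the error is at most $3E_l^\pi$. This proves (7).

Since $F^\pi\in\mathcal D$, the projection in step 3 at most doubles the error. Now apply Lemma 1(ii) and Lemma 3. Bound the maximum of the noise terms by their sum, whose expectation is dominated by a geometric series. On $\mathcal P$, every grid bandwidth $h$ satisfies
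$${\rm Err}_P(\hat Q_{\rm DRO}(\pi))\le C\tau\Big[h^b+\sigma h^{-1/2}+u\min\{\delta_f^{\theta_\rho},\delta_fh^{-1/2}\}\Big].\tag{8}$$

For any $\bar h\in[\sigma^2,1]$, the grid contains a point of $[\bar h/8,\bar h/4]$, because $\sigma^2\ge1/N$. We make two choices.

- With $\bar h=\sigma^{2/(2b+1)}$, the bracket in (8) is at most $C(\sigma^{\theta_b}+u\delta_f^{\theta_\rho})$.
- With $\bar h=\max(\sigma,u\delta_f)^{2/(2b+1)}$, it is at most $C(\sigma^{\theta_b}+(u\delta_f)^{\theta_b})$.

The smaller of the two gives the bound $C\tau(\sigma^{\theta_b}+r_b)$. On $\mathcal E_b$ with regular fits, $\tilde f=\hat f=f$, so $T_h^\pi=0$ and the first choice gives $C\tau\sigma^{\theta_b}$. This proves Theorem 2(ii) and the upper bound in Theorem 1.

For learning, (7) holds simultaneously for all policies, and Lemma 3(i)–(ii) is uniform in $\pi$. Repeat the argument with $\sigma_\Pi$ in place of $\sigma$ and with Lemma 3(iv). This is permitted because $\sigma_\Pi^2\in[1/N,1]$ and only bandwidths of at least $\sigma_\Pi^2/8$ enter $E_l^\pi$. We obtain
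$$\mathbb E\sup_{\pi\in\Pi_0}|\hat Q_{\rm DRO}(\pi)-Q_{\rm DRO}(\pi)|\le C\tau(\sigma_\Pi^{\theta_\beta}+r_\beta).$$
By Lemma 1(ii) and dominated convergence, $\Pi_0$ and $\Pi$ have the same optimal value. The regret is therefore at most twice the uniform error plus $\tau/N$. Since $1/N\le\sigma_\Pi^{\theta_\beta}$, Theorem 4(i) follows. ∎

#### Proof of Theorem 2(i) and Corollary 3

Use Lemma 4 with $z=1$ and $\kappa=1/4$. The law $P_*$ depends on neither $M$ nor $N$. Its outcome density has uniformly bounded $C^\beta$ norm, because every dose derivative of $\Gamma$ is bounded.

The value of $\pi$ is $q(\varepsilon)$ under $P_*$ and $q(c_1u\bar\lambda)$ under $P_\lambda$, where $\bar\lambda$ is the average sign. We have $\mathbb E|\bar\lambda|\le M^{-1/2}$. Clipping an estimator to $[0,1]$ cannot increase its error, so assume $\hat Q\in[0,1]$. Then (4) and Lemma 4 give
$$\sup_{P\in\mathcal P}{\rm Err}_P(\hat Q)\ge\mathbb E_{P_*}|\hat Q-q(0)|-N^2/M-CM^{-1/2}.$$
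Let $M\to\infty$ and add ${\rm Err}_{P_*}(\hat Q)=\mathbb E_{P_*}|\hat Q-q(\varepsilon)|$. The sum is at least $q(\varepsilon)-q(0)\ge c\tau r_b$.

For Corollary 3, take $b=\rho=0$, so that $r_b=u$. Consistency implies that the error of the clipped estimator at the fixed law $P_*$ tends to zero. ∎

#### Lower bound in Theorem 1

When $b=\beta$, we have $P_*\in\mathcal P$. The preceding proof therefore gives the lower bound $c\tau r_\beta$.

For the sampling term, put $h=\sigma^{2/(2\beta+1)}$ and compare $P[\hat f,0]$ with $P[\hat f,\xi]$, where
$$\xi(a,x)=c_1h^\beta\varphi\big(4(a-\pi(x))/h\big).$$
The squared outcome error is at most $c_1^2\tau h^{2\beta+1}=c_1^2/N\le\delta_p^2$. Both laws thus belong to $\mathcal P$ for small $c_1$. By (5), the KL divergence between the two samples is at most $L^2c_1^2$. By (4), the two values differ by at least $c\tau\sigma^{\theta_\beta}$. Pinsker's inequality and Le Cam's two-point bound give risk at least $c\tau\sigma^{\theta_\beta}$. The larger of the two lower bounds is at least half their sum. ∎

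#### Proof of Theorem 4(ii)

Use Lemma 4 centered at $\pi_1$, with $b=\beta$ and $z=1/2$. For a policy $\pi$, define
$$t(\pi)=\int\Gamma(\pi(x),x)\,dP_X(x),\qquad n_\lambda(\pi)=\int\lambda(x)B(\pi(x),x)\,dP_X(x).$$
Then $t(\pi)\le t(\pi_1)=1$ and $t(\pi_0)\le1-\kappa$. The value of $\pi$ is
$$q\big(\varepsilon t(\pi)/2\big)\ \text{ under }P_*,\qquad q\big(c_1un_\lambda(\pi)-\varepsilon t(\pi)/2\big)\ \text{ under }P_\lambda.$$

Condition on the sample and on any randomness of the learner. The signs of the unvisited cells remain independent and uniform, and each cell contributes at most $1/M$ to $|n_\lambda|$. Hence $\mathbb E|n_\lambda(\hat\pi)|\le N/M+M^{-1/2}$, and the same bound holds for $\pi_0$.

Let $\mathcal R$ be the worst-case expected regret of $\hat\pi$. Under $P_\lambda$, the regret is at least the positive part of the value gap between $\pi_0$ and $\hat\pi$. Average over $\lambda$, apply (4) and Lemma 4, and let $M\to\infty$. This gives
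$$\mathcal R\ge c\tau\varepsilon\,\mathbb E_{P_*}\big[t(\hat\pi)-t(\pi_0)\big]_+.$$
Comparison with $\pi_1$ under $P_*\in\mathcal P$ gives
$$\mathcal R\ge c\tau\varepsilon\,\mathbb E_{P_*}\big[1-t(\hat\pi)\big].$$
Adding the two inequalities yields $2\mathcal R\ge c\tau\varepsilon\kappa$. ∎

#### Proof of Theorem 4(iii)

The class contains the constant policies $1/4$ and $3/4$, so part (ii) supplies the term $c\tau r_\beta$.

For the other term, set
$$h=\sigma_\Pi^{2/(2\beta+1)},\qquad n=\lceil16/h\rceil,\qquad \varepsilon=c_1h^\beta.$$
Divide $[1/4,3/4]$ into $n$ equal intervals with centers $a_1,\dots,a_n$. Draw independent uniform indices $j_1,\dots,j_v$ from $\{1,\dots,n\}$. For $x$ in group $k$, let
$$\xi(a,x)=\varepsilon\varphi\big(4n(a-a_{j_k})\big).$$
The squared outcome error is at most $c_1^2\tau\sigma_\Pi^2\le\delta_p^2$, so $P[\hat f,\xi]\in\mathcal P$ for small $c_1$.

Apply (5) against the law with the $k$th bump removed. Conditionally on the other indices, the mutual information between $j_k$ and the sample is at most
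$$L^2N\tau\varepsilon^2h/v=L^2c_1^2\log m.$$
Since $\log m\le\sqrt m$, we have $\log n\ge(\log m)/(4\beta+2)$. For small $c_1$, the information is therefore at most $\frac14\log n$. As $n\ge16$, Fano's inequality shows that any randomized guess of $j_k$ is correct with probability at most $1/2$.

One such guess draws a fresh $X$ from group $k$ and reports the interval containing $\hat\pi(X)$. Averaging over groups, the quantity
$$\hat t=\varepsilon^{-1}\int\xi(\hat\pi(x),x)\,dP_X(x)\in[0,1]$$
therefore has expectation at most $1/2$. The policy that assigns $a_{j_k}$ to group $k$ has value $q(\varepsilon)$. By (4), the expected regret is at least
$$\mathbb E[q(\varepsilon)-q(\varepsilon\hat t)]\ge c\tau\varepsilon\,\mathbb E(1-\hat t)\ge c'\tau\sigma_\Pi^{\theta_\beta}.\qquad∎$$

#### Proof of Corollary 5

Given $Y$, draw $Y'$ from the density $1+(Y-\frac12)(2y-1)$ on $[0,1]$. The conditional density of $Y'$ given $(A,X)=(a,x)$ is
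$$p(y|a,x)=1+\big(\mu(a,x)-\tfrac12\big)(2y-1).$$
It satisfies Assumption 2 and has mean $\frac12+(\mu-\frac12)/6$. Substituting $\hat\mu$ for $\mu$ gives a fit $\hat p$ with error at most $\delta_\mu$. Theorem 1 with $\eta=0$ then gives the upper bound.

Conversely, take $\hat p\equiv\hat f\equiv1$ and $\delta_p=\delta_\mu$. Every law in $\mathcal P$ has a regression $\mu=\int yp\,dy$ with $\|\mu(\cdot,x)\|_{C^\beta}\le L$. By the Cauchy–Schwarz inequality, its root-mean-square distance from $1/2$ is at most $\delta_\mu$. Thus $\mathcal P$ is a submodel, and the lower bound of Theorem 1 applies. ∎
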